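# Nonsmooth Analysis of Singular Values: A Short Proof of the Clarke and Proximal Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Sendov expressed the Clarke subdifferential of a function $f\circ\sigma$ of the singular values of a real rectangular matrix through that of $f$, when $f$ is absolutely symmetric and lower semicontinuous. We give a short, self-contained proof. The main observation is that the set appearing in the corresponding formula for Clarke normals is the regular normal cone to an auxiliary set, so it is automatically closed and convex. The proof does not use semicontinuity: it applies to every absolutely symmetric $f$, with Clarke subgradients defined through the epigraph. It also gives the formula for proximal subgradients.

**Mathematics Subject Classifications (2020):** Primary 49J52, 15A18; secondary 90C31.

**Key words:** nonsmooth analysis, singular values, normal cone, Clarke subdifferential, proximal subdifferential.

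## 1. Introduction

This paper concerns the main result of Lewis and Sendov in [8]. For an absolutely symmetric, lower semicontinuous function $f$, the Clarke subgradients of $f\circ\sigma$ at $X$ are the matrices obtained by taking a singular value decomposition of $X$ and replacing $\sigma(X)$ with a Clarke subgradient of $f$ at $\sigma(X)$.

Their proof has two stages. The first, in [7], establishes the same description for regular, limiting and horizon subgradients. The second shows that the description survives taking convex hulls and sums. For this they compute the stabilizer of a diagonal matrix block by block, and combine a separation argument with rearrangement inequalities and the sublinearity of weighted sums of eigenvalues and of singular values. Both stages parallel the work of Lewis [6] on eigenvalues.

Drusvyatskiy and Paquette [5] shortened the first stage considerably, using Moreau envelopes and the trace inequality with its equality case. They note that the harder inclusion in the Clarke formula still needs a separate argument, for which they refer to [6]; see [5, Remark 4.3]. Ciligot-Travain and Traore [2] obtain the Clarke formula for eigenvalues by adding convexity arguments to their own proof of the first stage. Lourenço and Takeda [9] prove it in Euclidean Jordan algebras, in a development based on a commutation principle, majorization and directional derivatives of eigenvalues. Bùi, Bùi and Clason [1] treat regular and limiting normals in an axiomatic setting, pass to functions through epigraphs, and also give a representation of the Clarke subdifferential.

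We show that the second stage needs no further matrix analysis. It is enough to apply the formula for *regular* normals once more, to a different set (Lemma 4.1). We also prove that formula directly, from the singular value decomposition and the nonexpansiveness of $\sigma$. Block decompositions, majorization, horizon subgradients, derivatives of singular values, simultaneous diagonalization theorems and the equality case of the trace inequality are all avoided, and no result of [7] or [8] is assumed.

After the preliminaries, the argument has three parts. Section 3 deals with regular and limiting normals. Section 4 deduces the Clarke formula, covering both the Lipschitz and the lower semicontinuous case [8, Theorems 3.7 and 4.2]. Section 5 deduces the proximal formula [8, Theorem 5.5].

## 2. Definitions and Preliminary Results

Let $C$ be a subset of a Euclidean space and let $x\in C$. A vector $y$ is a *regular normal*, written $y\in\hat N_C(x)$, if for every $\varepsilon>0$
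$$\langle y,z-x\rangle\le\varepsilon\|z-x\|\quad\text{for all }z\in C\text{ close enough to }x.$$
It follows directly that $\hat N_C(x)$ is a closed convex cone, and that it depends only on the part of $C$ near $x$. The *limiting normal cone* $N_C(x)$ consists of the limits of sequences $y^r\in\hat N_C(x^r)$ with $x^r\to x$ in $C$. The *Clarke normal cone* is
$$N^c_C(x)=\operatorname{cl}\operatorname{conv}N_C(x).$$

The *polar* of a cone $K$ is $K^\circ=\{y\mid\langle y,z\rangle\le0\text{ for all }z\in K\}$. Testing along rays shows that $\hat N_{x+K}(x)=K^\circ$. We use the bipolar theorem: $K^{\circ\circ}=K$ for every closed convex cone $K$.

For a function $f$ with values in $[-\infty,+\infty]$, let $\operatorname{epi}f=\{(z,\alpha)\mid\alpha\in\mathbb R,\ f(z)\le\alpha\}$. As in [8, Section 4], the *Clarke subdifferential* at a point $x$ where $f$ is finite is
$$\partial^cf(x)=\{y\mid(y,-1)\in N^c_{\operatorname{epi}f}(x,f(x))\}.\tag{1}$$
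Where $f$ is infinite, all subdifferentials are empty by convention and our formulae hold trivially.

We fix $n\le m$ and keep the notation of [8]:

- $M_{n,m}$ is the space of real $n\times m$ matrices, with $\langle X,Y\rangle=\operatorname{tr}X^TY$.
- $\sigma(X)\in\mathbb R^n$ lists the singular values of $X$ in nonincreasing order.
- $\operatorname{Diag}x\in M_{n,m}$ is the diagonal matrix with diagonal $x\in\mathbb R^n$.
- $O(n,m)=O(n)\times O(m)$, and $(U_n,U_m).X=U_n^TXU_m$.
- $O(n,m)^X=\{(U_n,U_m)\in O(n,m)\mid(U_n,U_m).\operatorname{Diag}\sigma(X)=X\}$.
- $P_{(-)}(n)$ is the group of signed permutation matrices. A function $f$ on $\mathbb R^n$ is *absolutely symmetric* if $f(Px)=f(x)$ for all $x$ and all $P\in P_{(-)}(n)$.

We need one matrix inequality, due to von Neumann [12] (see also Mirsky [10]). Its well-known proof by partial summation is included.

**NONEXPANSIVENESS THEOREM.** *All $X,Y\in M_{n,m}$ satisfy $\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|$.*

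*Proof.* Take a singular value decomposition $X=\sum_i\sigma_i(X)u_iv_i^T$. Then $X=\sum_ka_kX_k$, where $X_k=\sum_{i\le k}u_iv_i^T$ and $a_k=\sigma_k(X)-\sigma_{k+1}(X)\ge0$, with $\sigma_{n+1}=0$. Write $Y=\sum_lb_lY_l$ in the same way. Since $Y_l$ has operator norm one, $\langle X_k,Y_l\rangle=\sum_{i\le k}u_i^TY_lv_i\le k$. By symmetry it is also at most $l$. Hence
$$\langle X,Y\rangle\le\sum_{k,l}a_kb_l\min\{k,l\}=\langle\sigma(X),\sigma(Y)\rangle.$$
As $\sigma$ preserves norms, expanding the squares finishes the proof. □

Following [1], we work with sets and carry along one extra coordinate for epigraphs. Put
$$E=\mathbb R^n\times\mathbb R,\qquad H=M_{n,m}\times\mathbb R,\qquad\gamma(X,\alpha)=(\sigma(X),\alpha).$$
Let $G$ be the finite group $P_{(-)}(n)$, acting orthogonally on $E$ through the first $n$ coordinates. A *frame* is a linear isometry $\Lambda\colon E\to H$ of the form
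$$\Lambda(x,\alpha)=((U_n,U_m).\operatorname{Diag}x,\ \alpha),\qquad(U_n,U_m)\in O(n,m).$$
The set $\mathcal F$ of frames is compact. Writing points of $E$ and $H$ as single letters, we have:

- **(F1)** For every $X\in H$ the set $\mathcal F^X=\{\Lambda\in\mathcal F\mid\Lambda\gamma(X)=X\}$ is nonempty.
- **(F2)** For every $\Lambda\in\mathcal F$ and $x\in E$, the point $\gamma(\Lambda x)$ lies in the orbit $Gx$.
- **(F3)** For all $X,Y\in H$, we have $\|\gamma(X)-\gamma(Y)\|\le\|X-Y\|$.

The first two properties restate the singular value decomposition, and the third follows from the theorem above. For $K\subseteq E$ we write
$$\mathcal F^XK=\{\Lambda y\mid\Lambda\in\mathcal F^X,\ y\in K\}.$$

## 3. Regular and Limiting Normals

Throughout this section $C\subseteq E$ is any set invariant under $G$, and $D=\gamma^{-1}(C)$. By (F2), every frame maps $C$ into $D$.

The first lemma is a form of the distance formula for spectral sets from [4]. The idea of applying it at the shifted point $x+ty$ is taken from [5].

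**LEMMA 3.1 (Comparison).** *Let $X=\Lambda x$ and $Y=\Lambda y$, where $\Lambda$ is a frame and $x,y\in E$. For every $t>0$ and $Z\in D$ there is $z\in C$ such that*
$$\|z-x\|\le\|Z-X\|+2t\|y\|,\tag{2}$$
$$\langle Y,Z-X\rangle-\frac{\|Z-X\|^2}{2t}\le\langle y,z-x\rangle-\frac{\|z-x\|^2}{2t}.\tag{3}$$

*Proof.* By (F2), some $P\in G$ satisfies $P\gamma(X+tY)=x+ty$. The point $z=P\gamma(Z)$ lies in $C$, and (F3) gives
$$\|z-x-ty\|\le\|Z-X-tY\|.$$
Since $\|Y\|=\|y\|$, the triangle inequality yields (2), and squaring yields (3). □

**LEMMA 3.2 (Diagonal Normals).** *For every frame $\Lambda$, every $x\in C$ and every $y\in E$,*
$$y\in\hat N_C(x)\iff\Lambda y\in\hat N_D(\Lambda x).$$

*Proof.* The implication from right to left holds because $\Lambda$ is a linear isometry mapping $C$ into $D$.

Conversely, let $y\in\hat N_C(x)$, put $X=\Lambda x$ and $Y=\Lambda y$, and fix $\varepsilon>0$. Given $Z\in D$ with $\delta=\|Z-X\|>0$, apply Lemma 3.1 with $t=\delta/\varepsilon$. We obtain $z\in C$ with
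$$\|z-x\|\le\Big(1+\frac{2\|y\|}{\varepsilon}\Big)\delta,\qquad\langle Y,Z-X\rangle\le\frac{\varepsilon\delta}{2}+\langle y,z-x\rangle.$$
Because $y$ is a regular normal, the first inequality implies $\langle y,z-x\rangle\le\varepsilon\delta/2$ once $\delta$ is small enough. The second then gives $\langle Y,Z-X\rangle\le\varepsilon\delta$. □

**LEMMA 3.3 (Common Frame).** *If $X\in D$ and $Y\in\hat N_D(X)$, then $Y=\Lambda y$ for some $\Lambda\in\mathcal F^X$ and $y\in E$.*

*Proof.* Put $x=\gamma(X)\in C$. For $t>0$ define $y_t$ by $\gamma(X+tY)=x+ty_t$, so that $\|y_t\|\le\|Y\|$ by (F3). By (F1) there is a frame $\Lambda_t$ with $X+tY=\Lambda_t(x+ty_t)$, that is,
$$\Lambda_tx-X=t\,(Y-\Lambda_ty_t).\tag{4}$$
By compactness, $\Lambda_t\to\Lambda\in\mathcal F$ and $y_t\to y$ along some sequence $t\downarrow0$, and $\|y\|\le\|Y\|$.

The right-hand side of (4) has norm at most $2t\|Y\|$. Hence $\Lambda x=X$, so $\Lambda\in\mathcal F^X$. Since $\Lambda_tx\in D$ and $Y$ is a regular normal, the same bound gives $\langle Y,\Lambda_tx-X\rangle\le o(t)$. Dividing by $t$ and using (4), we find in the limit that $\langle Y,Y-\Lambda y\rangle\le0$. Therefore
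$$\|Y-\Lambda y\|^2=2\langle Y,Y-\Lambda y\rangle+\|y\|^2-\|Y\|^2\le0.\qquad\square$$

These lemmas give the known geometric form of the main result of [7]; compare [1, Proposition 3.4].

**THEOREM 3.4 (Normals).** *Let $C\subseteq E$ be invariant under $G$, let $X\in D=\gamma^{-1}(C)$, and put $x=\gamma(X)$. Then*
$$\hat N_D(X)=\mathcal F^X\hat N_C(x),\tag{5}$$
$$N_D(X)=\mathcal F^XN_C(x).\tag{6}$$

*Proof.* Formula (5) combines Lemmas 3.2 and 3.3.

Let $\Lambda\in\mathcal F^X$ and $y\in N_C(x)$, and choose $y^r\in\hat N_C(x^r)$ with $(x^r,y^r)\to(x,y)$. Lemma 3.2 gives $\Lambda y^r\in\hat N_D(\Lambda x^r)$, and $\Lambda x^r\to X$. Thus $\Lambda y\in N_D(X)$.

Conversely, let $Y\in N_D(X)$, and choose $Y^r\in\hat N_D(X^r)$ with $(X^r,Y^r)\to(X,Y)$. By (5) there are frames $\Lambda_r$ and vectors $y^r\in\hat N_C(\gamma(X^r))$ with
$$X^r=\Lambda_r\gamma(X^r),\qquad Y^r=\Lambda_ry^r.$$
Since $\|y^r\|=\|Y^r\|$, we can pass to a subsequence along which $\Lambda_r\to\Lambda\in\mathcal F$ and $y^r\to y$. By (F3), $\gamma(X^r)\to x$. Hence $\Lambda\in\mathcal F^X$, $y\in N_C(x)$ and $Y=\Lambda y$. □

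## 4. Clarke Subgradients

We now take closed convex hulls in (6). The difficulty is that $\mathcal F^XN^c_C(x)$ is a union of convex cones, one for each frame in $\mathcal F^X$, and it is not evident that the union is convex. In [8] the corresponding difficulty is met by Lemma 3.4, Corollary 3.5 and Lemma 3.6 of that paper. Here we recognize the union as a regular normal cone.

Symmetrizing a locally symmetric set, as we do below, is a familiar device (see [3, Section 2.2]). We are not aware of an earlier use of it to deduce this convexity from (5). Write $G_x=\{P\in G\mid Px=x\}$.

**LEMMA 4.1 (Convexity).** *Let $X\in H$ and $x=\gamma(X)$. If $K\subseteq E$ is a closed convex cone invariant under $G_x$, then $\mathcal F^XK$ is closed and convex.*

*Proof.* As $G$ is finite, there is a closed ball $B$ about the origin whose radius is positive and less than $\|Px-x\|$ for every $P\in G\setminus G_x$. The set
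$$T=\bigcup_{P\in G}P\big(x+(K^\circ\cap B)\big)$$
is invariant under $G$ and contains $x$. Each piece with $P\in G_x$ equals $x+(K^\circ\cap B)$. Each of the finitely many other pieces lies in a closed ball $Px+B$ that misses $x$. So $T$ coincides with $x+K^\circ$ near $x$, and
$$\hat N_T(x)=K^{\circ\circ}=K.$$
Formula (5), applied to $T$, now gives
$$\mathcal F^XK=\hat N_{\gamma^{-1}(T)}(X),$$
and every regular normal cone is closed and convex. □

**THEOREM 4.2 (Clarke Normals).** *Let $C\subseteq E$ be invariant under $G$, let $X\in D=\gamma^{-1}(C)$, and put $x=\gamma(X)$. Then*
$$N^c_D(X)=\mathcal F^XN^c_C(x).$$

*Proof.* Each $P\in G_x$ is an orthogonal map preserving both $C$ and $x$, so it preserves $K=N^c_C(x)$. By Lemma 4.1 the set $\mathcal F^XK$ is closed and convex. It contains $N_D(X)$ by (6), so it contains $N^c_D(X)$.

Conversely, let $\Lambda\in\mathcal F^X$. The set $\{y\mid\Lambda y\in N^c_D(X)\}$ is closed and convex. It contains $N_C(x)$ by (6), so it contains $K$. □

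The main theorem follows by taking $C$ to be an epigraph.

**THEOREM 4.3 (Clarke Subgradients).** *Let $X\in M_{n,m}$, and let $f\colon\mathbb R^n\to[-\infty,+\infty]$ be absolutely symmetric and finite at $\sigma(X)$. Then, with $\partial^c$ defined by (1),*
$$\partial^c(f\circ\sigma)(X)=O(n,m)^X.\operatorname{Diag}\partial^cf(\sigma(X)).\tag{7}$$
*If $f$ is lower semicontinuous around $\sigma(X)$, then so is $f\circ\sigma$ around $X$.*

*Proof.* The set $C=\operatorname{epi}f$ is invariant under $G$, and $\gamma^{-1}(C)=\operatorname{epi}(f\circ\sigma)$. Apply Theorem 4.2 at the point $(X,\alpha)$, where $\alpha=f(\sigma(X))$. The frames in $\mathcal F^{(X,\alpha)}$ are exactly the maps
$$(y,\beta)\mapsto((U_n,U_m).\operatorname{Diag}y,\ \beta),\qquad(U_n,U_m)\in O(n,m)^X.$$
They preserve the last coordinate, so selecting the normals with last coordinate $-1$ gives (7). The final assertion holds because $\sigma$ is continuous. □

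**COROLLARY 4.4 (The Lipschitz Case).** *If $f$ is absolutely symmetric and Lipschitz around $\sigma(X)$, then (7) holds with $\partial^c$ understood as the convex hull of the limiting subdifferential.*

*Proof.* For any function that is Lipschitz around a point, this definition agrees there with (1) [11, Theorems 8.49 and 9.13]. This applies to $f$, and also to $f\circ\sigma$ because $\sigma$ is nonexpansive. □

*Remark 4.5.* The proofs of Theorems 3.4 and 4.2 use only (F1)–(F3), for a compact set $\mathcal F$ of linear isometries and a finite orthogonal group $G$. These assumptions are close to the axioms of [1], with finiteness added. They also hold for singular values of complex matrices, with unitary frames and the inner product $\operatorname{Re}\operatorname{tr}X^*Y$, so Theorem 4.3 carries over to that setting.

## 5. Proximal Subgradients

Suppose $f$ is finite at $x$. A vector $y$ is a *proximal subgradient*, written $y\in\partial_pf(x)$, if for some $\rho,\delta>0$
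$$f(x+z)\ge f(x)+\langle y,z\rangle-\rho\|z\|^2\quad\text{whenever }\|z\|\le\delta.\tag{8}$$
A vector $y$ is a *proximal normal* to a set $C$ at $x\in C$, written $y\in N^p_C(x)$, if for some $c>0$
$$\langle y,z-x\rangle\le c\|z-x\|^2\quad\text{for all }z\in C.$$
Proximal normals are regular normals. The next lemma is standard; we prove it to show that it needs no semicontinuity.

**LEMMA 5.1.** *If a function $f$ on a Euclidean space is finite at $x$, then $y\in\partial_pf(x)$ if and only if $(y,-1)\in N^p_{\operatorname{epi}f}(x,f(x))$.*

*Proof.* The second condition says that, for some $c>0$,
$$\langle y,z\rangle-\beta\le c(\|z\|^2+\beta^2)\quad\text{whenever }f(x+z)\le f(x)+\beta.\tag{9}$$
Assume (8). Then (9) holds for $\|z\|\le\delta$ if $c\ge\rho$. It holds for $\|z\|>\delta$ if $c\ge\|(y,-1)\|/\delta$, by the Cauchy–Schwarz inequality.

Now assume (9), and choose $\rho>c(1+(\|y\|+1)^2)$. For $0<\|z\|\le1/\rho$, put $\beta=\langle y,z\rangle-\rho\|z\|^2$. Then $|\beta|\le(\|y\|+1)\|z\|$, so
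$$\langle y,z\rangle-\beta=\rho\|z\|^2>c(\|z\|^2+\beta^2).$$
By (9) we must have $f(x+z)>f(x)+\beta$, which gives (8). □

**THEOREM 5.2 (Proximal Subgradients).** *Let $X\in M_{n,m}$, and let $f\colon\mathbb R^n\to[-\infty,+\infty]$ be absolutely symmetric and finite at $\sigma(X)$. Then*
$$\partial_p(f\circ\sigma)(X)=O(n,m)^X.\operatorname{Diag}\partial_pf(\sigma(X)).$$

*Proof.* Let $C=\operatorname{epi}f$ and $D=\gamma^{-1}(C)$. For every frame $\Lambda$, every $x\in C$ and every $y\in E$,
$$y\in N^p_C(x)\iff\Lambda y\in N^p_D(\Lambda x).$$
Indeed, the implication from left to right is inequality (3) with $t=1/(2c)$, and the converse holds because $\Lambda C\subseteq D$. Lemma 3.3 applies to proximal normals, so
$$N^p_D(W)=\mathcal F^WN^p_C(\gamma(W))\quad\text{for all }W\in D.$$
Take $W=(X,f(\sigma(X)))$, select the normals with last coordinate $-1$ as in Theorem 4.3, and apply Lemma 5.1 to $f$ and to $f\circ\sigma$. □
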